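\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eur}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Local law and edge universality for monitored products}
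\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider products of $L$ random unitary or orthogonal $N\times N$ matrices
alternating with a projection of corank one, as $L/N\to\tau$. For Haar
factors, the distribution of the squared singular values is known to converge
weakly. We prove a local law away from the origin, assuming only that each
monitored direction is conditionally almost isotropic and has concentrated
quadratic forms. For $0<\tau\ne1$ we prove rigidity at the edge
$\tau\eur^{1-\tau}$ and, under one further condition on variances,
Tracy--Widom fluctuations. The hypotheses hold for Haar unitary and Haar
orthogonal factors, and for non-invariant models such as random sign
directions and random circuits with $(\log_2N)^3$ gates per step. For Haar
factors with $L-N$ fixed, we obtain instead the hard-edge Wishart law on the
scale $N^{-2}$.
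\end{abstract}
\maketitle

%-----------------------------------------------------------------------
\section{Introduction}
%-----------------------------------------------------------------------

A monitored chain acts on a state with $N$ channels by two alternating
operations. A unitary or orthogonal matrix $S_n$ mixes the channels, and a
projection $P=I-ee^\dagger$ removes the amplitude in the monitored channel
$e$. The result of $L$ rounds is the contraction
\[
  B_L=(PS_L)(PS_{L-1})\cdots(PS_1).
\]
The eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$ of $B_L^\dagger B_L$ are
called transmission eigenvalues. The largest is the best survival probability
that an input state can achieve.

Beenakker \cite{Beenakker} studied independent Haar factors in the
double-scaling regime $L/N\to\tau$ and conjectured a formula for the limiting
moments. Lee \cite{Lee} proved it. The main theorem of \cite{Lee} states that
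the empirical distribution of the $\lambda_k$ converges weakly, in
probability, to the free multiplicative Poisson law $\mu_\tau$, whose
$S$-transform is $\exp(\tau/(1+z))$. This law has an atom of mass
$(1-\tau)_+$ at $1$ and a density on $(0,E_\tau)$, where
\[
  E_\tau=\tau\eur^{1-\tau}.
\]
The same transform occurs in the analysis of one epoch of the Kaczmarz
iteration \cite{DABR}.

Weak convergence gives no information about any particular eigenvalue. For
example, it does not decide whether $\|B_L\|$ stays away from $1$ when
$\tau>1$. Here we describe the spectrum at the level of individual
eigenvalues, and we replace Haar invariance by moment conditions on the
monitored directions. For fixed $\delta,\eps>0$ and $\delta\le x\le1-N^{-2}$,
the measure $\mu_{L/N}$ predicts the number of eigenvalues above $x$ with
error at most $N^\eps$. For $0<\tau\ne1$ there are no outliers, and under an
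additional variance condition
\begin{equation}\label{eq:intro}
  \frac{N^{2/3}}{\sigma_\tau}\bigl(\lambda_{(N-L)_++1}-E_{L/N}\bigr)
  \xrightarrow{d}\mathrm{TW}_\beta,
  \qquad
  \sigma_\tau=E_\tau\left(\frac{(\tau-1)^4}{2\tau^2}\right)^{1/3}.
\end{equation}
Here $\mathrm{TW}_\beta$ is the Tracy--Widom law, with $\beta=1$ in the real
case and $\beta=2$ in the complex case. The two symmetry classes have the same
global limit, so it is the edge that distinguishes them. At $\tau=1$ the
constant $\sigma_\tau$ vanishes. For Haar factors with $L-N$ fixed, we show
that the correct scale is $N^{-2}$ and identify the limit.

The proofs start from an exact formula for the change of the resolvent under
one projection. Following it along complex characteristics gives the local
law, and following it along a real characteristic excludes outliers. For
\eqref{eq:intro}, we exchange the last $N^{2/3+\eps}$ projections, one at a
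time, for additive Gaussian increments. A projection is a perturbation of low
rank and a Gaussian increment has full rank. Nevertheless, in a suitable
moving frame their effects on the edge agree to second order. The theorem of
Landon and Yau \cite{LY} on Dyson Brownian motion then identifies the limit.

The closest result on edge fluctuations that we know is due to Huang, Xu and
Xu \cite{HXX}. They obtain the Airy$_\beta$ line ensemble for several particle
systems, including weighted $\beta$-corners processes. One step of the Haar
chain is a corners transition followed by the insertion of a zero eigenvalue,
so the models are related. Their method uses an explicit transition density,
whereas under our hypotheses the eigenvalues need not form a Markov chain.
Ahn's edge theorems for long Jacobi products \cite{Ahn} assume that a positive
fraction of the dimensions is truncated at each step. In the unitary Haar
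case, products of truncations also have a determinantal structure \cite{KKS},
from which Gu and Liu \cite{GuLiu} derive local statistics.

Several of our tools are adapted from other models. Characteristics were used
for local laws in \cite{HL,vSW,AH}, and in discrete time in \cite{HXX} and
the works cited there. Concentration of quadratic forms is the hypothesis of
the local laws for sample covariance matrices in \cite{FMPW,MM}. Our real
characteristic plays the role of the barrier in \cite{BSS}. The comparison of
smoothed counting functions follows \cite{EYY}.

Section~\ref{sec:setup} contains the hypotheses and the main results.
Section~\ref{sec:limit} collects deterministic facts about the limiting law.
The local law is proved in Section~\ref{sec:local}, rigidity in
Section~\ref{sec:outliers}, and the Tracy--Widom limit in
Section~\ref{sec:soft}. Section~\ref{sec:hard} treats the critical length.

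%-----------------------------------------------------------------------
\section{Setup and main results}\label{sec:setup}
%-----------------------------------------------------------------------

Let $(\F,\beta)$ be $(\R,1)$ or $(\C,2)$. Let $u_1,u_2,\ldots$ be random unit
vectors in $\F^N$, adapted to a filtration $(\cF_n)$, and put
\[
  \Pi_n=I-u_nu_n^\dagger,\qquad Q_n=\Pi_n\cdots\Pi_1,\qquad
  C_n=Q_nQ_n^\dagger .
\]
Thus $C_0=I$ and $C_{n+1}=\Pi_{n+1}C_n\Pi_{n+1}$. Every monitored product has
this form. Indeed, if $V_n=S_n\cdots S_1$ and $u_n=V_n^\dagger e$, then
$PV_n=V_n\Pi_n$, and induction gives $B_L=V_LQ_L$. The transmission
eigenvalues are therefore the eigenvalues
$\lambda_1(C_L)\ge\cdots\ge\lambda_N(C_L)$. Since $C_L$ fixes every vector
orthogonal to $u_1,\ldots,u_L$, the first $(N-L)_+$ of them equal $1$. We
denote the others by
\[
  \lambda_j^*=\lambda_{(N-L)_++j}(C_L),\qquad j\ge1.
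\]

We write $\tr=N^{-1}\Tr$, and use $\|A\|$, $\|A\|_2$ and $\|A\|_1$ for the
operator, Hilbert--Schmidt and trace norms. Put $\E_n=\E[\,\cdot\mid\cF_n]$,
$\|X\|_{p,n}=(\E_n|X|^p)^{1/p}$, and
\[
  \xi(A)=u_{n+1}^\dagger Au_{n+1}-\tr A,
\]
where $n$ will be clear from the context. Our two hypotheses are required
almost surely, for all $n\ge0$ and all self-adjoint $A$ over $\F$, with
constants independent of $N$, $n$ and $A$. The first is
\begin{equation}\tag{A1}\label{A1}
  |\E_n\xi(A)|\le KN^{-3/2}\|A\|_2,
  \qquad
  \|\xi(A)\|_{p,n}\le K_pN^{-1}\|A\|_2\quad\text{for every }p\ge2.
\end{equation}
The second is needed only for the Tracy--Widom limit:
\begin{equation}\tag{A2}\label{A2}
  \Bigl|N^2\,\E_n\xi(A)^2-\frac2\beta\|A\|_2^2\Bigr|
  \le K\Bigl(\sum_i|A_{ii}|^2+N^{-1/2}\|A\|_2^2\Bigr).
\end{equation}
Both extend to $\cF_n$-measurable $A$. By linearity, \eqref{A1} extends to all
complex matrices with larger constants.

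\begin{proposition}[Examples]\label{prop:examples}
Conditions \eqref{A1} and \eqref{A2} hold in each of the following cases.
\begin{enumerate}
\item[(a)] The $S_n$ are independent Haar orthogonal or Haar unitary matrices.
\item[(b)] $u_n=x_n/\|x_n\|$, where the coordinates of all the $x_n$ are
independent, with mean $0$, variance $1$, and uniformly bounded moments of
each order. In the complex case we also require $\E x_n(i)^2=0$. If $x_n=0$,
we take $u_n=e$.
\item[(c)] The $S_n$ are independent and, for each fixed $k$, the matrix
$\E(S_n^\dagger ee^\dagger S_n)^{\otimes k}$ is within $O_k(N^{-2k})$ of its
Haar value in trace norm, uniformly in $n$.
\end{enumerate}
\end{proposition}

Case (b) is one Kaczmarz sweep through a matrix with independent entries. Case
(c) includes circuits of $q^3$ Haar two-qubit gates on randomly chosen
neighboring pairs in a line of $q=\log_2N$ qubits. This is because
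$O_k\bigl(q(q+\log(1/\eps))\bigr)$ such gates form an $\eps$-approximate
$k$-design \cite{BHH}.

An event holds \emph{with overwhelming probability} if its complement has
probability $O_D(N^{-D})$ for every $D$. We write $X\prec Y$, or
$X=O_\prec(Y)$, if for every $\eps>0$ we have $|X|\le N^\eps Y$ with
overwhelming probability, uniformly in the parameters. The symbols $\lesssim$
and $\asymp$ hide constants independent of $N$, and $N$ is always large. For
$z=x+\ii\eta$ in the upper half-plane $\C^+$, set
\[
  G_n(z)=(z-C_n)^{-1},\qquad g_n(z)=\tr G_n(z),\qquad
  \g_t(z)=\int\frac{d\mu_t(\lambda)}{z-\lambda}.
\]

\begin{theorem}[Local law]\label{thm:local}
Assume \eqref{A1}, and fix $T>0$ and $\delta\in(0,1)$. The following bounds
hold uniformly for $t=L/N\in[0,T]$. If $\delta\le|z|\le\delta^{-1}$ and
$\eta\ge N^{-3}$, then
\begin{equation}\label{eq:local}
  g_L(z)-\g_t(z)\prec\frac1{N\eta}.
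\end{equation}
If $\delta\le x\le1-N^{-2}$, then
\begin{equation}\label{eq:count}
  \#\{k:\lambda_k(C_L)>x\}-N\mu_t\bigl((x,1]\bigr)\prec1.
\end{equation}
If $z$ is as in \eqref{eq:local}, $|z-1|\ge\delta$, and
$N\eta|\im\g_t(z)|\ge N^\delta$, then for deterministic unit vectors $v$,
\begin{equation}\label{eq:iso}
  v^\dagger G_L(z)v-\g_t(z)\prec\sqrt{\frac{|\im\g_t(z)|}{N\eta}}.
\end{equation}
\end{theorem}

Since $\delta$ is arbitrary, \eqref{eq:count} implies the double-scaling
theorem of \cite{Lee} for every model satisfying \eqref{A1}. A counting
function takes integer values, so \eqref{eq:count} is optimal up to the
factor $N^\eps$.

\begin{theorem}[Rigidity]\label{thm:rigidity}
Assume \eqref{A1} and $t=L/N\to\tau\in(0,\infty)\setminus\{1\}$. Define
$\gamma_j$ by $\mu_t([\gamma_j,E_t])=j/N$. For fixed $\delta>0$, uniformly
over $j\ge1$ with $\gamma_j\ge\delta$,
\[
  \lambda_j^*-\gamma_j\prec N^{-2/3}j^{-1/3}.
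\]
In particular $\lambda_1^*-E_t\prec N^{-2/3}$, and for $\tau>1$ we have
$\|Q_L\|^2\to\tau\eur^{1-\tau}$ in probability.
\end{theorem}

Let $W$ be a GOE matrix if $\beta=1$ and a GUE matrix if $\beta=2$, normalized
by $\E(\Tr AW)^2=\frac{2}{\beta N}\|A\|_2^2$ for self-adjoint $A$ over $\F$.
The variables $N^{2/3}(\lambda_j(W)-2)$ converge jointly to the
Airy$_\beta$ points $\mathfrak a_1>\mathfrak a_2>\cdots$, and $\mathfrak a_1$
has law $\mathrm{TW}_\beta$. See \cite{RRV}.

\begin{theorem}[Edge universality]\label{thm:TW}
Assume \eqref{A1}, \eqref{A2}, and $L/N\to\tau\in(0,\infty)\setminus\{1\}$.
With $\sigma_\tau$ as in \eqref{eq:intro}, for every fixed $k$,
\[
  \Bigl(\sigma_\tau^{-1}N^{2/3}\bigl(\lambda_j^*-E_{L/N}\bigr)\Bigr)_{j\le k}
  \xrightarrow{d}(\mathfrak a_j)_{j\le k}.
\]
\end{theorem}

For the critical length, fix an integer $r$. Let $X$ be an $N\times(N+r)$
matrix of independent centered Gaussians over $\F$ with variance $1/N$,
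circularly symmetric if $\F=\C$. Let $\theta_1\le\theta_2\le\cdots$ be the
nonzero eigenvalues of $X^\dagger X$. By \cite{RR}, the variables
$N^2\theta_j$ converge jointly to the hard-edge points
$0<\mathfrak b_1<\mathfrak b_2<\cdots$. Their law depends on $\beta$ and
$|r|$, and $\mathfrak b_j\to\infty$ almost surely.

\begin{theorem}[Critical length]\label{thm:hard}
Let the $S_n$ be independent Haar orthogonal or Haar unitary matrices, and let
$L=N+r$ with $r$ fixed. For every fixed $k$,
\[
  \bigl(N^2(1-\lambda_j^*)\bigr)_{j\le k}\xrightarrow{d}(2\mathfrak b_j)_{j\le k}.
\]
In particular, for $x\ge0$,
\[
  \Pr\bigl(N^2(1-\|B_N\|^2)>x\bigr)\longrightarrow
  \begin{cases}
    \eur^{-x/4-\sqrt{x/2}},&\beta=1,\\
    \eur^{-x/2},&\beta=2.
  \end{cases}
\]
\end{theorem}

Theorem~\ref{thm:local} also covers the intermediate range $1\ll|L-N|\ll N$,
but we do not determine the edge fluctuations there.

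%-----------------------------------------------------------------------
\section{The limiting law and its characteristics}\label{sec:limit}
%-----------------------------------------------------------------------

Put $h_t(z)=1/(z\g_t(z))$. The moment series of $\mu_t$ has compositional
inverse $\frac{w}{1+w}\eur^{t/(1+w)}$, and its value at $1/z$ is
$z\g_t(z)-1$. Hence $h=h_t(z)$ satisfies
\begin{equation}\label{eq:h}
  z(1-h)=\eur^{-th}
\end{equation}
for large $z$, and on all of $\C^+$ by analytic continuation.

Let $\cT$ be the branch of the inverse of $v\mapsto v\eur^{-v}$ with
$\cT(0)=0$. We use the following standard properties of the Lambert function
\cite{Corless}. The function $\cT$ is analytic off $[1/\eur,\infty)$ and has
continuous nonreal boundary values on $(1/\eur,\infty)$. Near $1/\eur$ it is a
real power series in $\sqrt{1-\eur x}$ that begins $1-\sqrt{2(1-\eur x)}$.
Solving \eqref{eq:h} for $t(1-h)$ gives
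\begin{equation}\label{eq:lambert}
  t\bigl(1-h_t(z)\bigr)=\cT\Bigl(\frac{E_t}{\eur z}\Bigr),
  \qquad
  h_t(z)=1-\frac1z\exp\Bigl(\cT\Bigl(\frac{E_t}{\eur z}\Bigr)-t\Bigr).
\end{equation}

\begin{lemma}[Edge expansion]\label{lem:edge}
Let $t$ range over a compact subset of $(0,\infty)\setminus\{1\}$. For small
$w$, the function $\g_t(E_t+w)$ is a convergent real power series in
$\sqrt w$, and
\begin{equation}\label{eq:edge}
  \g_t(E_t+w)=a_t-c_t\sqrt w+O(|w|),\qquad
  a_t=\frac{t}{(t-1)E_t},\qquad c_t=\frac{a_t^2\sqrt{2E_t}}{t}.
\end{equation}
Moreover $|\im\g_t(E_t+w)|\asymp\im\sqrt w$ for small $w\in\C^+$, the density
of $\mu_t$ is comparable to $\sqrt{E_t-x}$ on $[\delta,E_t]$, and
$\sigma_t=c_t^{-2/3}$.
\end{lemma}

\begin{proof}
By \eqref{eq:lambert}, $h_t(E_t+w)=1-t^{-1}+t^{-1}\sqrt{2w/E_t}+\cdots$, and
the constant term is nonzero. Taking the reciprocal of $(E_t+w)h_t$ gives
\eqref{eq:edge}. The estimate of the imaginary part follows because the series
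is real and $c_t>0$. The density equals $\im h_t/(\pi x|h_t|^2)$, which is
positive and continuous on $(0,E_t)$, and \eqref{eq:edge} gives its behavior
at $E_t$. The formula for $\sigma_t$ follows by substitution.
\end{proof}

\begin{lemma}[Characteristics]\label{lem:char}
Let $t=L/N\le T$, and let $z\in\C^+$ satisfy $\delta\le|z|\le\delta^{-1}$. Put
$h=h_t(z)$, $\rho=|\im\g_t(z)|$, and
\[
  z_n=z\,\eur^{(L-n)h/N},\qquad b_n=\frac1{hz_n},\qquad
  \eta_n=\im z_n,\qquad \alpha_n=1-\frac{\eta_{n+1}}{\eta_n}.
\]
Then $|z-1|\lesssim|h|\lesssim1$, $b_0=1/(z_0-1)$, $b_L=\g_t(z)$, and
$\eta_0>\cdots>\eta_L>0$. For $n\le L$ we have $|z_n|\asymp1$ and
$|\im b_n|\asymp\rho$. For $n<L$,
\begin{gather}
  z_{n+1}-z_n=-\frac1{Nb_n}+O\Bigl(\frac1{N^2|b_n|^2}\Bigr),
  \qquad
  b_{n+1}-b_n=\frac1{Nz_{n+1}}+O(N^{-2}),\label{eq:steps}\\
  \alpha_n=\bigl(1+O(N^{-1})\bigr)\frac{|\im b_n|}{N\eta_n|b_n|^2}
  \gtrsim\frac1N.\label{eq:alpha}
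\end{gather}
\end{lemma}

\begin{proof}
We have $\im(z\g_t(z))=-\eta\int\lambda|z-\lambda|^{-2}d\mu_t(\lambda)<0$, so
$\im h>0$. Write $1-h=r\eur^{-\ii\phi}$ with $0<\phi<\pi$. By \eqref{eq:h},
the continuous function $\arg z+t\im h-\phi$ on $\C^+$ takes values in
$2\pi\mathbb Z$. Letting $z\to\ii\infty$ shows that it vanishes, so
\begin{equation}\label{eq:arg}
  \arg z+t\im h=\phi<\pi .
\end{equation}
In particular $tr\sin\phi<\phi$, which implies $tr\cos\phi<1$. Thus
$|z|r=\eur^{-t\re h}\le\eur^{1-t}$, and $|h|\lesssim1$. It follows that
$|z_n|\asymp1$ and $z-1=zh+\eur^{-th}-1=O(|h|)$. The values of $b_0$ and $b_L$
come from \eqref{eq:h} and the definition of $h$. Expanding $\eur^{-h/N}$
gives \eqref{eq:steps}.

For $0\le s\le t$, let $z(s)=z\eur^{(t-s)h}$, $\eta(s)=\im z(s)$, and
$\omega(s)=\im(hz(s))=-\eta'(s)$. By \eqref{eq:arg} we have $\eta(s)>0$ and
$0\le s\im h<\pi$. Since $hz(s)=z(s)-\eur^{-sh}$, we get
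$\omega(s)\ge\eta(s)$. Writing $h=hz(s)\cdot z(s)^{-1}$ shows that
$\im h\lesssim\omega(s)+\eta(s)\lesssim\omega(s)$. Therefore
$|\omega'(s)|=|\im(h\cdot hz(s))|\lesssim\omega(s)$. So $\omega$ changes by a
bounded factor on $[0,t]$, and by a factor $1+O(N^{-1})$ during one step. The
remaining claims follow from $\omega(n/N)=|\im b_n|/|b_n|^2$.
\end{proof}

Errors will be propagated with the next lemma. It is important that the
coefficient of $\alpha_k$ in its hypothesis is close to one.

\begin{lemma}[Accumulation]\label{lem:gronwall}
Fix $c,K>0$. Let $m\le KN$ and $\eta_0>\cdots>\eta_m\ge N^{-K}\eta_0>0$, and
put $\alpha_k=1-\eta_{k+1}/\eta_k$. For $n\le m$ and $r>0$,
\begin{equation}\label{eq:sums}
  \sum_{k<n}\alpha_k\eta_k^{-r}\le r^{-1}\eta_n^{-r}.
\end{equation}
Let $\kappa_k=(1+KN^{-c})\alpha_k+K/N$. If
$|d_n|\le B/\eta_n+\sum_{k<n}\kappa_k|d_k|$ for all $n\le m$, then
$|d_n|\lesssim B\log N/\eta_n$ for all $n\le m$.
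\end{lemma}

\begin{proof}
Comparison with integrals gives \eqref{eq:sums} and
$\sum_{k\le j<n}\alpha_j\le\log(\eta_k/\eta_n)$. Hence
$\sum_k\kappa_k\lesssim\log N$ and
$\prod_{k<j<n}(1+\kappa_j)\lesssim\eta_k/\eta_n$. Insert these bounds into the
discrete Gr\"onwall inequality
\[
  |d_n|\le\frac B{\eta_n}
  +\sum_{k<n}\kappa_k\frac B{\eta_k}\prod_{k<j<n}(1+\kappa_j).\qedhere
\]
\end{proof}

%-----------------------------------------------------------------------
\section{The local law}\label{sec:local}
%-----------------------------------------------------------------------

\subsection{Verification of the hypotheses}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
We begin with (b). Put $x=x_{n+1}$, $A_0=A-(\tr A)I$, and
$\Delta=\|x\|^2/N-1$. The variable $x^\dagger A_0x$ is centered, and direct
expansion gives
\[
  \E(x^\dagger A_0x)^2=\frac2\beta\|A\|_2^2+O\Bigl(\sum_i|A_{ii}|^2\Bigr).
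\]
The moment inequality for quadratic forms \cite[Lemma~B.26]{BS} gives
$\|x^\dagger A_0x\|_{L^p}\lesssim\|A\|_2$ and
$\|\Delta\|_{L^p}\lesssim N^{-1/2}$ for every $p$. We also have
\[
  N\xi(A)=x^\dagger A_0x-\Delta\,N\xi(A).
\]
With overwhelming probability $|\Delta|\le1/2$, and always
$|\xi(A)|\le\|A\|_2$. So $\|N\xi(A)\|_{L^p}\lesssim\|A\|_2$. Using the
identity again gives
$\|N\xi(A)-x^\dagger A_0x\|_{L^2}\lesssim N^{-1/2}\|A\|_2$, and \eqref{A1}
and \eqref{A2} follow.

In (a) and (c), take $\cF_n=\sigma(S_1,\ldots,S_n)$ and note that
$u_{n+1}=V_n^\dagger S_{n+1}^\dagger e$. In (a) this vector is conditionally
uniform, which is the Gaussian case of (b). In (c) its conditional tensor
moments are within $O_k(N^{-2k})$ of the uniform ones in trace norm, since the
latter are invariant under $V_n$. As
$\xi(A)^k=\Tr\bigl(A_0^{\otimes k}(u_{n+1}u_{n+1}^\dagger)^{\otimes k}\bigr)$,
the moment $\E_n\xi(A)^k$ differs from its value in (a) by
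$O_k(N^{-2k}\|A\|_2^k)$. This suffices for both conditions.
\end{proof}

\subsection{The exact one-step formula}

\begin{lemma}\label{lem:step}
Let $u=u_{n+1}$, $G=G_n(z)$, $g=g_n(z)$, $q=u^\dagger Gu$, and
$\xi_j=\xi(G^j)$. Primes denote derivatives in $z$. Whenever $G$ exists and
$zqg\ne0$,
\begin{gather}
  \det(z-C_{n+1})=zq\det(z-C_n),\qquad
  G_{n+1}(z)=G-\frac{Guu^\dagger G}{q}+\frac{uu^\dagger}{z},\label{eq:schur}\\
  g_{n+1}(z)=g+\frac1N\Bigl(\frac{g'}g+\frac1z+Y\Bigr),\qquad
  Y=\frac{q'}q-\frac{g'}g .\label{eq:trace-step}
\end{gather}
Moreover,
\begin{equation}\label{eq:YZ}
  Y=Z-\frac{\xi_1Y}g=Z-\frac{\xi_1Z}q,\qquad
  Z=-\frac1g\Bigl(\xi_2+\frac{g'}g\xi_1\Bigr).
\end{equation}
For $z\in\C^+$, each of $|q'/q|$, $|g'/g|$ and $\|Guu^\dagger G/q\|$ is at
most $1/\eta$.
\end{lemma}

\begin{proof}
The matrix $C_{n+1}$ is the direct sum of $0$ and the compression of $C_n$ to
$u^\perp$. By Cramer's rule, this compression has characteristic polynomial
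$q\det(z-C_n)$. By the Schur complement formula, its resolvent is
$G-Guu^\dagger G/q$. This proves \eqref{eq:schur}, and taking the trace gives
\eqref{eq:trace-step}. Substituting $q=g+\xi_1$ and $q'=g'-\xi_2$ gives
$qY=gZ$, which is \eqref{eq:YZ}. The last claim follows from
$\|Gu\|^2=\|G^\dagger u\|^2=|\im q|/\eta$ and $\tr|G|^2=|\im g|/\eta$.
\end{proof}

\subsection{Proof of the local law}

We use Burkholder's inequality in the form
$\|\sum_kX_k\|_{L^p}^2\lesssim\sum_k\|X_k\|_{L^p}^2$, valid for martingale
differences $X_k$ and fixed $p\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix $z$ and $\eps\in(0,1)$, and use the notation of Lemma~\ref{lem:char}. In
the first two steps we assume that $N\eta\rho\ge N^\eps$. Since
$|b_n|\gtrsim\rho$, this implies $\alpha_n\lesssim N^{-\eps}$ and
$|z_{n+1}-z_n|\lesssim N^{-\eps}\eta_n$.

\emph{Step 1. One step along the characteristic.} Let $d_n=g_n(z_n)-b_n$, so
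that $d_0=0$. Suppose that $|d_n|\le N^{-\eps/2}\rho$. For $w$ on the segment
$[z_n,z_{n+1}]$ and real $\lambda$ we have $|w-\lambda|\asymp|z_n-\lambda|$.
Since $\tr|G_n(z_n)|^2=|\im g_n(z_n)|/\eta_n$, it follows that
\begin{equation}\label{eq:ward}
  \tr|G_n(w)|^j\lesssim\rho\,\eta_n^{1-j}\quad(j\ge2),\qquad
  |g_n(w)|\asymp|b_n| .
\end{equation}
Apply Lemma~\ref{lem:step} at $z_{n+1}$, and call the resulting variables
$Y_n$ and $Z_n$. By \eqref{A1}, \eqref{eq:ward} and \eqref{eq:alpha},
\[
  \|\xi_j\|_{p,n}+N^{1/2}|\E_n\xi_j|\lesssim|b_n|\sqrt{\alpha_n}\,\eta_n^{1-j},
  \qquad j=1,2.
\]
Use the first identity in \eqref{eq:YZ}, together with $|Y_n|\lesssim1/\eta_n$
and $\alpha_n\gtrsim1/N$. It gives successively
\begin{equation}\label{eq:Ybounds}
  \|Y_n\|_{p,n}\lesssim\frac{\sqrt{\alpha_n}}{\eta_n},\qquad
  |\E_nY_n|\lesssim|\E_nZ_n|+\frac{\|\xi_1\|_{2,n}\|Y_n\|_{2,n}}{|b_n|}
  \lesssim\frac{\alpha_n}{\eta_n}.
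\end{equation}
On the segment, \eqref{eq:ward} gives $|g_n''|\lesssim\rho/\eta_n^2$ and
$|(g_n'/g_n)'|\lesssim\rho/(|b_n|\eta_n^2)$. We expand \eqref{eq:trace-step}
around $z_n$ and use \eqref{eq:steps}. The terms $1/(Nz_{n+1})$ cancel, and
\begin{equation}\label{eq:recursion}
  d_{n+1}-d_n
  =-\frac{g_n'(z_n)}{Ng_n(z_n)b_n}\,d_n+\frac{Y_n-\E_nY_n}N
  +O\Bigl(\frac{\alpha_n}{N\eta_n}\Bigr).
\end{equation}
Since $|g_n'(z_n)|\le|\im g_n(z_n)|/\eta_n$, equation \eqref{eq:alpha} bounds
the coefficient of $d_n$ in modulus by $(1+O(N^{-\eps/2}))\alpha_n$.

\emph{Step 2. Accumulation.} Let $\nu$ be the first $n$ with
$|d_n|>N^{\eps/2}/(N\eta_n)$. Step 1 applies for $n<\nu$. By
\eqref{eq:Ybounds}, \eqref{eq:sums} and Burkholder's inequality,
\[
  \Bigl\|\frac1N\sum_{k<n\wedge\nu}(Y_k-\E_kY_k)\Bigr\|_{L^p}
  \lesssim\frac1{N\eta_n}.
\]
With overwhelming probability, these sums are therefore at most
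$N^{\eps/4}/(N\eta_n)$ in modulus for all $n\le L$. The remainders in
\eqref{eq:recursion} sum to $O(1/(N\eta_n))$. Lemma~\ref{lem:gronwall} now
gives $|d_n|\lesssim N^{\eps/4}\log N/(N\eta_n)$ for $n\le\nu\wedge L$. Hence
$\nu>L$, and $|g_L(z)-\g_t(z)|\le N^{\eps/2}/(N\eta)$.

\emph{Step 3. Smaller imaginary parts.} Suppose that $N\eta\rho<N^\eps$. For
the Cauchy transform $f$ of any probability measure on $\R$, the function
$y|\im f(x+\ii y)|$ is nondecreasing in $y$ and dominates $y^2|f'(x+\ii y)|$.
Choose $\eta'\in(\eta,1)$ with $N\eta'|\im\g_t(x+\ii\eta')|=N^\eps$. Step 2,
with $\delta/2$ in place of $\delta$, applies at $x+\ii\eta'$. By
monotonicity, $|g_L'|+|\g_t'|\le3N^{\eps-1}y^{-2}$ at $x+\ii y$ for all
$y\le\eta'$. Integration gives $|g_L(z)-\g_t(z)|\le4N^\eps/(N\eta)$, which
proves \eqref{eq:local}. Both functions are $N^6$-Lipschitz for
$\eta\ge N^{-3}$. A union bound over a fine net therefore makes
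\eqref{eq:local} simultaneous in $z$ and $L$.

\emph{Step 4. Counting eigenvalues.} We use Pleijel's inversion argument
\cite{Pleijel}. Let $\pi_L$ be the empirical spectral distribution of $C_L$,
and take $\eta=N^{-3}$. The function
$\int\arg(z-\lambda)\,d(\pi_L-\mu_t)(\lambda)$ is the imaginary part of a
primitive of $g_L-\g_t$, and it is $O(\eta)$ at $z=2+\ii\eta$. Integrate
\eqref{eq:local} along the polygonal path through $2+\ii\eta$, $2+\ii$,
$x+\ii$ and $x+\ii\eta$. This shows that the function is $O_\prec(1/N)$ at
$z=x+\ii\eta$. For $0<\phi<\pi$,
\[
  |\phi-\pi\mathbf 1_{\phi>\pi/2}-\sin\phi\cos\phi|\lesssim\sin^2\phi .
\]
For $\phi=\arg(z-\lambda)$ we have
$\eta/(z-\lambda)=\sin\phi\cos\phi-\ii\sin^2\phi$. Replacing the argument by
$\pi\mathbf 1_{\lambda>x}$ therefore costs
$O(\eta|g_L(z)|+\eta|\g_t(z)|)$. By Lemma~\ref{lem:char},
$|\g_t(z)|\lesssim|z-1|^{-1}\le N^2$, so this cost is $O_\prec(1/N)$. This
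proves \eqref{eq:count}.

\emph{Step 5. Matrix elements.} Under the assumptions of \eqref{eq:iso} we may
take $\eps=\delta$, and we have $|b_n|\asymp1$ and
$\alpha_n\asymp\rho/(N\eta_n)$. Put $f_n(w)=v^\dagger G_n(w)v$. Stop at the
first $n$ such that $|f_n(z_n)-b_n|>\rho$ or $|d_n|>\sqrt{\rho/(N\eta_n)}$. By
Step 2, with overwhelming probability the second alternative never occurs.

Before stopping, Step 1 applies. On $[z_n,z_{n+1}]$ we also have
$\|G_n(w)v\|^2\lesssim\rho/\eta_n\asymp N\alpha_n$ and
$|f_n''|\lesssim\rho/\eta_n^2$. Let $G=G_n(z_{n+1})$, $u=u_{n+1}$ and
$r=u^\dagger Gvv^\dagger Gu$. Then \eqref{A1} gives
\[
  \|r\|_{p,n}\lesssim\alpha_n,\qquad
  \E_nr=-\frac{f_n'(z_{n+1})}N+O(\alpha_n^{3/2}),\qquad
  \|q-b_n\|_{p,n}\lesssim\sqrt{\alpha_n}.
\]
In particular $|q|\ge|b_n|/2$ with overwhelming conditional probability, while
$|r/q|\le N^3$ always. Hence $\|r/q-r/b_n\|_{p,n}\lesssim\alpha_n^{3/2}$. By
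\eqref{eq:schur} and \eqref{eq:steps}, the increment of $f_n(z_n)-b_n$ equals
\[
  -\frac{f_n'(z_{n+1})}{Nb_n}-\frac rq+\frac{\xi(vv^\dagger)}{z_{n+1}}
  +O\Bigl(\frac{\alpha_n}{N\eta_n}\Bigr).
\]
Since $1/(N\eta_n)\lesssim\sqrt{\alpha_n}$, it has conditional mean
$O(\alpha_n^{3/2})$ and conditional $L^p$ norm $O(\alpha_n)$. By
\eqref{eq:sums}, both $\sum_n\alpha_n^{3/2}$ and $(\sum_n\alpha_n^2)^{1/2}$
are $O(\sqrt{\rho/(N\eta)})$. The stopped process starts at zero, so it is
$O_\prec(\sqrt{\rho/(N\eta)})$ at all times. As
$\sqrt{\rho/(N\eta)}\le N^{-\delta/2}\rho$, with overwhelming probability it
is never stopped. This proves \eqref{eq:iso}.
\end{proof}

%-----------------------------------------------------------------------
\section{Absence of outliers}\label{sec:outliers}
%-----------------------------------------------------------------------

Estimate \eqref{eq:count} still permits $N^\eps$ eigenvalues in $(E_t,1)$. We
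exclude them by showing that the spectrum never approaches a real
characteristic that ends just above $E_t$.

\begin{proposition}\label{prop:outliers}
Under the hypotheses of Theorem~\ref{thm:rigidity},
$(\lambda_1^*-E_t)_+\prec N^{-2/3}$.
\end{proposition}

\begin{proof}
\emph{Step 1. The real characteristic.} Fix $0<\eps<1/10$ and put
\[
  x_0=t+N^{-1/3+\eps},\quad h=1-\frac1{x_0},\quad x_n=x_0\eur^{-hn/N},\quad
  b_n=\frac1{hx_n},\quad y_n=x_0-\frac nN .
\]
For $n\le L$ we have $|h|\asymp x_n\asymp|b_n|\asymp1$, and $b_n$ has the sign
of $\tau-1$. The expansions \eqref{eq:steps} hold with $x_n$ in place of $z_n$.

Let $s=n/N$. Then $E_s/(\eur x_n)=(s/x_0)\eur^{-s/x_0}$, so
$1-E_s/x_n\asymp y_n^2$. In particular $x_L=E_t+O(N^{-2/3+2\eps})$. For a
small constant $c$, formula \eqref{eq:lambert} continues $h_s$ analytically to
the disc $|w-x_n|\le cy_n^2$, with $h_s(x_n)=h$ and $|h_s'|\lesssim1/y_n$.
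After decreasing $c$, Cauchy's estimates and differentiation of \eqref{eq:h}
give, on this disc,
\begin{equation}\label{eq:real-det}
  |\g_s^{(j)}|\lesssim y_n^{1-2j}\quad(j=1,2,3),\qquad
  \g_s(x_n)=b_n,\qquad -\frac{\g_s'(x_n)}{b_n^2}=h+\frac1{y_n}.
\end{equation}

Set $M=N^{\eps/10}$, $\eta_n=N^{-1/3}y_n$ and
$\chi_n=N^{-1/3}/y_n\le N^{-\eps}$. Note that $\eta_n=\chi_ny_n^2$. Call $n$
\emph{good} if the following $\cF_n$-measurable conditions hold.
\begin{enumerate}
\item[(i)] $|g_n(x_n+\ii\eta_n)-\g_{n/N}(x_n+\ii\eta_n)|\le M/(N\eta_n)$.
\item[(ii)] $x_n$ is not an eigenvalue of $C_n$, and $d_n=g_n(x_n)-b_n$
satisfies $|d_n|\le M/(N\eta_n)$.
\item[(iii)] The number of eigenvalues of $C_n$ above $x_n$ is $0$ if
$\tau>1$, and $N-n$ if $\tau<1$.
\end{enumerate}
Time $0$ is good and $d_0=0$. It suffices to show that $L$ is good with
overwhelming probability.

\emph{Step 2. Bounds at a good time.} We omit the index $n$ from $x$, $y$,
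$\eta$ and $\chi$, and put $r_k=\eta/(x-\lambda_k(C_n))$. By
\eqref{eq:real-det},
$\g_s(x)-\re\g_s(x+\ii\eta)=O(\eta^2y^{-3})=O(1/(N\eta))$. So (i) and (ii) give
\[
  \sum_k\frac{r_k^3}{1+r_k^2}=N\eta\bigl(g_n(x)-\re g_n(x+\ii\eta)\bigr)=O(M).
\]
By (iii), negative terms occur only when $\tau<1$, and they come from the
eigenvalue $1$. In that case $x\le x_L$ is bounded away from $1$, so these
terms have $\sum|r_k|^3\lesssim N\eta^3\lesssim1$. We conclude that
\begin{equation}\label{eq:rk}
  \max_k|r_k|\lesssim M,\qquad\sum_k|r_k|^3\lesssim M^3 .
\end{equation}
Next, since $1/(N\eta^2)=\chi/y$,
\[
  \frac{\im g_n(x+\ii\eta)}\eta-g_n'(x)
  =\frac1{N\eta^2}\sum_k\frac{r_k^4}{1+r_k^2}=O(M^3\chi/y).
\]
By (i) and \eqref{eq:real-det}, the first term is $\g_s'(x)+O(M\chi/y)$. Hence
\begin{equation}\label{eq:real-derivative}
  g_n'(x)=\g_s'(x)+O(M^3\chi/y).
\end{equation}
The step $|x_{n+1}-x_n|$ is $O(1/N)$, which is much smaller than $\eta/M$.
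Thus $C_n$ has no eigenvalue between $x_n$ and $x_{n+1}$, and on this interval
\begin{equation}\label{eq:real-ward}
  g_n=b_n+o(1),\qquad\tr G_n^2\lesssim\frac1y,\qquad
  \tr|G_n|^3\lesssim\frac{M^3}{y^3},\qquad\|G_n^2\|_2\lesssim\frac{M^2}{\eta^2}.
\end{equation}

\emph{Step 3. The random errors.} If $n$ is good, let $\xi_{1,n}$ and $Z_n$ be
the variables $\xi_1$ and $Z$ of Lemma~\ref{lem:step} at $x_{n+1}$. Otherwise
set them equal to zero. By \eqref{A1} and \eqref{eq:real-ward},
\[
  \|\xi_{1,n}\|_{p,n}\lesssim N^{-1/3}\chi_n^{1/2},\qquad
  \|Z_n\|_{p,n}+N^{1/2}|\E_nZ_n|\lesssim M^2N^{-1/3}y_n^{-2}.
\]
By Burkholder's inequality, the martingale
$\mathcal M_n=N^{-1}\sum_{k<n}(Z_k-\E_kZ_k)$ has $L^p$ norm
$O(M^2\chi_n^{1/2}/(N\eta_n))$. Together with \eqref{eq:local}, this shows
that with overwhelming probability (i) holds for all $n$, and so do the bounds
\[
  |\xi_{1,n}|\le MN^{-1/3}\chi_n^{1/2},\qquad
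  |Z_n|\le M^3N^{-1/3}y_n^{-2},\qquad|\mathcal M_n|\le\frac1{N\eta_n}.
\]
We work on this event.

\emph{Step 4. Induction.} Suppose that $0,\ldots,n$ are good. At $x_{n+1}$ we
have $q=b_n+o(1)\ne0$, so $x_{n+1}$ is not an eigenvalue of $C_{n+1}$. By
Cauchy interlacing, the number of eigenvalues above $x_{n+1}$ drops by $0$ or
$1$ in passing from $C_n$ to $C_{n+1}$. By the determinant identity in
\eqref{eq:schur}, it drops exactly when $q<0$, that is, when $\tau<1$. This
proves (iii) at time $n+1$.

For $k\le n$, the second identity in \eqref{eq:YZ} gives
$|Y_k-Z_k|\lesssim M^4\chi_k^{1/2}N^{-2/3}y_k^{-2}\le N^{-2/3}y_k^{-2}$. The
same bound holds for $|\E_kZ_k|$. Expand \eqref{eq:trace-step} as in
\eqref{eq:recursion}. By \eqref{eq:real-ward}, the Taylor remainders are
$O(N^{-2}M^3y_k^{-3})=O(N^{-5/3}y_k^{-2})$. Therefore
\[
  d_{k+1}-d_k=-\frac{g_k'(x_k)}{Ng_k(x_k)b_k}\,d_k
  +\mathcal M_{k+1}-\mathcal M_k+O\Bigl(\frac{\alpha_k}{N\eta_k}\Bigr),
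  \qquad\alpha_k=1-\frac{\eta_{k+1}}{\eta_k}=\frac1{Ny_k}.
\]
By \eqref{eq:real-det}, \eqref{eq:real-derivative} and (ii), the coefficient
of $d_k$ has modulus at most $(1+O(N^{-\eps/2}))\alpha_k+O(1/N)$.
Lemma~\ref{lem:gronwall} gives $|d_{n+1}|\lesssim\log N/(N\eta_{n+1})$. This
proves (ii) at time $n+1$ and completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
The atom of $N\mu_t$ at $1$ has mass exactly $(N-L)_+$. Subtracting it in
\eqref{eq:count} gives $\#\{j:\lambda_j^*>x\}-N\mu_t((x,E_t])\prec1$ for
$\delta/2\le x\le E_t$. Let $m=\lceil N^\eps\rceil$. With overwhelming
probability, $\lambda_j^*\ge\gamma_{j+m}$, and $\lambda_j^*\le\gamma_{j-m}$ if
$j>m$. For $j\le m$ we use the upper bound of
Proposition~\ref{prop:outliers}. The claim follows, since Lemma~\ref{lem:edge}
gives $E_t-\gamma_j\asymp(j/N)^{2/3}$ and
$\gamma_j-\gamma_{j+1}\asymp N^{-2/3}j^{-1/3}$.
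\end{proof}

%-----------------------------------------------------------------------
\section{The soft edge}\label{sec:soft}
%-----------------------------------------------------------------------

We assume the hypotheses of Theorem~\ref{thm:TW} and write $t=L/N$, $E=E_t$
and $a=a_t$. Fix a small $\eps>0$ and put
\[
  n_0=L-\lfloor N^{2/3+\eps}\rfloor,\qquad\eta_+=N^{-2/3+3\eps},\qquad
  \eta_-=N^{-2/3-12\eps},\qquad\Psi=N^{-1/3}.
\]
All Gaussian matrices below are independent of $\cF_L$. For $n_0\le n\le L$,
define
\begin{equation}\label{eq:hybrid}
  s_n=\frac{L-n}{Na^2},\qquad H_n=C_n+\sqrt{s_n}\,W,\qquad
  \cE_n=E+2as_n-\frac{a^2s_n^2}{2E}.
\end{equation}
Thus $H_L-\cE_L=C_L-E$. Since $dE_t/dt=-1/a_t$, we have
\begin{equation}\label{eq:frame}
  \cE_n=E_{n/N}+as_n+O(N^{-2/3+2\eps}).
\end{equation}
We write $X=O_*(Y)$ if $X\prec N^{K\eps}Y$ for an absolute constant $K$, which
in particular does not depend on $\eps$. The variables to which we apply this
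notation have polynomially bounded moments, so the bounds pass to their
$L^p$ norms and expectations.

\subsection{Resolvent bounds}

Let $W_s$ be the matrix Brownian motion with $W_1\overset d=W$. For a fixed
self-adjoint $A$ over $\F$, It\^o's formula for $R=(w+as-A-W_s)^{-1}$ reads
\begin{equation}\label{eq:ito}
  dR=R\,dW_s\,R+\Bigl((\tr R-a)R^2+\frac{2-\beta}{\beta N}R^3\Bigr)ds .
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $n_0\le n\le L$, $0\le s\le s_{n_0}$, and
$R(z)=(z-C_n-\sqrt s\,W)^{-1}$. With overwhelming probability,
\begin{equation}\label{eq:HS}
  \Tr|R(E_{n/N}+as+\ii\eta_+)|^2\le N^{4/3}.
\end{equation}
If $|z-E_{n/N}-as|\le3\eta_+$ and $\im z\ge\eta_-$, then
\begin{equation}\label{eq:apriori}
  \max_i|R_{ii}(z)-a|=O_*(\Psi),\qquad
  N^{-j}\Tr|R(z)|^j=O_*(\Psi^j)\quad(2\le j\le6).
\end{equation}
\end{lemma}

\begin{proof}
Let $w=E_{n/N}+\ii\eta_+$. By \eqref{eq:iso}, Lemma~\ref{lem:edge}, and
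$|a_{n/N}-a|\lesssim N^{-1/3+\eps}$, there is a constant $K_0$ such that
$\max_i|G_n(w)_{ii}-a|\le K_0\sqrt{\eta_+}$ with overwhelming probability. Run
\eqref{eq:ito} with $A=C_n$ until $\max_i|R_{ii}-a|$ reaches
$2K_0\sqrt{\eta_+}$. Up to that time,
\begin{equation}\label{eq:diag-ward}
  (RR^\dagger)_{ii}=|\im R_{ii}|/\eta_+\lesssim\eta_+^{-1/2}.
\end{equation}
So $R_{ii}$ has drift $O(1+N^{-1}\eta_+^{-3/2})=O(1)$, and its quadratic
variation grows at rate $O(1/(N\eta_+))$. Over a time
$s_{n_0}\lesssim N^{-1/3+\eps}$, the drift contributes $O(N^{-1/3+\eps})$ and
the martingale contributes $O_\prec(N^{-1/3-\eps})$. Both are much smaller
than $\sqrt{\eta_+}$. With overwhelming probability the process is therefore
not stopped, and summing \eqref{eq:diag-ward} gives \eqref{eq:HS}.

For $z$ as in the statement and real $\lambda$,
$|z-\lambda|^{-1}\le5(\eta_+/\eta_-)|w+as-\lambda|^{-1}$. This inequality, the
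resolvent identity and \eqref{eq:diag-ward} give the first bound in
\eqref{eq:apriori}. The same inequality and \eqref{eq:HS} give the second.
\end{proof}

\subsection{Exchanging a projection for a Gaussian increment}

Fix real numbers $x_1,\ldots,x_k$. Let $w_0=\eta_++\ii\eta_-$ and
$w_j=x_jN^{-2/3}+\ii\eta_-$. For a scalar or matrix function $f$ of $w$, put
\[
  \langle f\rangle_j=\frac1\pi\im\bigl(f(w_j)-f(w_0)\bigr),\qquad1\le j\le k,
\]
where $\im A=(A-A^\dagger)/(2\ii)$ for matrices. This operation annihilates
constants and real multiples of $w$. Let $F:\R^k\to\R$ be bounded and smooth,
with bounded derivatives up to order three. For self-adjoint $A$, define
\[
  X_j(A)=\langle\Tr\log(w-A)\rangle_j,\qquad
  \Phi(A)=F\bigl(X_1(A),\ldots,X_k(A)\bigr).
\]

\begin{proposition}[One-step comparison]\label{prop:compare}
Uniformly for $n_0\le n<L$,
\[
  \E\,\Phi(H_{n+1}-\cE_{n+1})-\E\,\Phi(H_n-\cE_n)=O_*(N^{-5/6}).
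\]
\end{proposition}

\begin{proof}
Let $s=s_{n+1}$, $\Delta=s_n-s=1/(Na^2)$ and $H=C_n+\sqrt s\,W$. By
\eqref{eq:hybrid},
\begin{equation}\label{eq:kappa}
  \cE_n-a\Delta=\cE_{n+1}+\frac\kappa N,\qquad
  \kappa=\frac1a-\frac sE+O(N^{-1}).
\end{equation}
We compare both expectations with $\E\,\Phi(A_0)$, where
$A_0=H-\cE_{n+1}-\kappa/N$. By \eqref{eq:frame}, the bounds
\eqref{eq:apriori} apply to the resolvents below. For self-adjoint $A$, write
$R=(w-A)^{-1}$ and $D=\tr R-a$, and set
\[
  \cG(A)=-\frac12\sum_j\partial_jF\,
  \Bigl\langle D^2+\frac{2-\beta}{\beta N^2}\Tr R^2\Bigr\rangle_j
  +\frac1{\beta N^2}\sum_{i,j}\partial_i\partial_jF\,
  \Tr\bigl(\langle R\rangle_i\langle R\rangle_j\bigr),
\]
with the derivatives of $F$ evaluated at $(X_j(A))_{j\le k}$.

\emph{Step 1. The Gaussian increment.} Let $A_r=A_0+W_r-ar$, where the
Brownian motion $W_r$ is independent of $A_0$. Then $A_\Delta$ has the law of
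$H_n-\cE_n$, and
\[
  d\Tr\log(w-A_r)=-\Tr(R\,dW_r)
  -\frac N2\Bigl(D^2-a^2+\frac{2-\beta}{\beta N^2}\Tr R^2\Bigr)dr .
\]
Hence $\frac d{dr}\E\,\Phi(A_r)=N\,\E\,\cG(A_r)$, and
$X_j(A_r)-X_j(A_0)=O_*(\Psi)$ for $r\le\Delta$.

Let $T_l$ stand for $N^{-l}$ times the trace of any product of $l$ resolvents
of $A_r$ at the points $w_j$ and $\bar w_j$. For $l=1,2$, formula
\eqref{eq:ito} shows that the drift of $T_l$ is $N$ times a bounded
combination of terms $DT_{l+1}$, $T_{l+2}$ and, when $l=2$, $T_2T_2$. Its
quadratic variation grows at rate $O_*(N\Psi^{2l+2})$. So $T_l$ changes by
$O_*(\Psi^{l+1})$ during a time $r\le\Delta$. It follows that
$\cG(A_r)=\cG(A_0)+O_*(\Psi^3)$, and
\begin{equation}\label{eq:gauss-step}
  \E\,\Phi(H_n-\cE_n)-\E\,\Phi(A_0)=a^{-2}\,\E\,\cG(A_0)+O_*(N^{-1}).
\end{equation}

\emph{Step 2. A determinant formula for the projection.} Let $u=u_{n+1}$ and
$\Pi=\Pi_{n+1}$, and let $\widetilde W$ be an independent copy of $W$. The map
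$A\mapsto\Pi A\Pi$ is an orthogonal projection on the space of self-adjoint
matrices. Given $\cF_{n+1}$, the matrix
$\Pi W\Pi+\widetilde W-\Pi\widetilde W\Pi$ therefore has the law of $W$. Thus
\[
  H^+=\Pi H\Pi+\sqrt s\,(\widetilde W-\Pi\widetilde W\Pi)
\]
has the law of $H_{n+1}$. From now on put $z=\cE_{n+1}+w$, $R=(z-H)^{-1}$,
$D=\tr R-a$ and $\xi=\xi(R)$. Cramer's rule and the Schur complement formula,
used as in Lemma~\ref{lem:step}, give
\begin{equation}\label{eq:border}
  \frac{\det(z-H^+)}{\det(z-H)}=qp,\qquad q=a+D+\xi,\qquad
  p=z-\sqrt s\,u^\dagger\widetilde Wu-s\,v^\dagger R^uv .
\end{equation}
Here $R^u=R-Ruu^\dagger R/q$, and $v=\Pi\widetilde Wu$ is conditionally a
Gaussian vector with covariance $\Pi/N$.

By \eqref{A1} and \eqref{eq:apriori}, $\xi=O_*(\Psi)$. Since
$\|Ruu^\dagger R\|_1=|\im q|/\eta_-=O_*(N^{1/3})$, we have
$\tr R^u=a+D+O_*(\Psi^2)$ and $\|R^u\|_2=O_*(N\Psi)$. Hence
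$\zeta=v^\dagger R^uv-\tr R^u$ is $O_*(\Psi)$, and it has mean zero given $H$
and $u$. Also $s=O_*(\Psi)$, while $w$ and
$\sqrt s\,u^\dagger\widetilde Wu$ are $O_*(\Psi^2)$.

\emph{Step 3. Expansion.} For $z\in\C^+$ we have $\im q<0<\im p$, so the
principal logarithms of $q/a$ and $p$ are continuous there. We may thus take
logarithms in \eqref{eq:border}, up to a constant that
$\langle\cdot\rangle_j$ annihilates. Expand $q$ around $a$, and $p$ around the
real number $\cE_{n+1}-as=E+O_*(\Psi)$. With errors $O_*(\Psi^3)$, we obtain
\begin{align*}
  \langle\log(q/a)\rangle_j
  &\approx\Bigl\langle\frac{D+\xi}a-\frac{(D+\xi)^2}{2a^2}\Bigr\rangle_j,
  \qquad
  \langle\log p\rangle_j\approx-\frac sE\langle D+\zeta\rangle_j,\\
  \langle\Tr\log(z-H)\rangle_j-X_j(A_0)
  &\approx\Bigl\langle-\kappa D+\frac1{2a^2N^2}\Tr R^2\Bigr\rangle_j .
\end{align*}
In the sum of these three expressions, the terms that are constant multiples
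of $D$ cancel by \eqref{eq:kappa}. Therefore
\begin{equation}\label{eq:increment}
  X_j(H^+-\cE_{n+1})-X_j(A_0)
  =\Bigl\langle\frac\xi a-\frac{D^2+\xi^2-N^{-2}\Tr R^2}{2a^2}
  -\frac{D\xi}{a^2}-\frac{s\zeta}E\Bigr\rangle_j+O_*(\Psi^3).
\end{equation}

\emph{Step 4. Averaging.} Condition on $\cF_n$ and $W$. By \eqref{A1}, the
conditional mean of $\xi$ is $O_*(N^{-5/6})$, and that of $\zeta$ is zero. Let
$A$ and $B$ be real or imaginary parts of the matrices $R(\cE_{n+1}+w_j)$. By
\eqref{eq:apriori}, their diagonal entries are bounded with overwhelming
probability. Polarizing \eqref{A2}, we find that the conditional mean of
$\xi(A)\xi(B)$ is
\[
  \frac2{\beta N^2}\Tr AB+O_*(N^{-1}).
\]
Expand $F$ to second order using \eqref{eq:increment}, and note that
$\langle\xi\rangle_j=\xi(\langle R\rangle_j)$. Up to $O_*(N^{-5/6})$, the
conditional mean of the increment of $\Phi$ is $a^{-2}\cG(A_0)$, except that
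the resolvents are evaluated at $z$ in place of $z+\kappa/N$. This shift
changes $D$ by $O_*(\Psi^2)$ and each $T_2$ by $O_*(\Psi^3)$. Hence
\[
  \E\,\Phi(H_{n+1}-\cE_{n+1})-\E\,\Phi(A_0)
  =a^{-2}\,\E\,\cG(A_0)+O_*(N^{-5/6}).
\]
Subtracting \eqref{eq:gauss-step} completes the proof.
\end{proof}

\subsection{Identification of the limit}

We use the following theorem. Its statement has been reflected to a right
edge and rescaled by a constant, and we assume the square-root bound on a
slightly larger region than is needed. The paper \cite{LY} covers the GOE and
the GUE, with the details written for the GOE. See also \cite{AH} for general
$\beta$.

\begin{theorem}[{Landon--Yau \cite[Theorem~2.2 and Lemma~2.3]{LY}}]\label{thm:LY}
Fix $c,\eps'>0$ and $0<\phi<2/3$, and let $\eta_*=N^{-\phi}$. Let $V$ be a
deterministic self-adjoint matrix over $\F$ with bounded norm and no
eigenvalue in $[\eta_*,c]$. Suppose that $g_V(z)=\tr(z-V)^{-1}$ satisfies
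\begin{equation}\label{eq:regular}
  |\im g_V(x+\ii\eta)|\asymp\im\sqrt{x+\ii\eta},\qquad
  |x|\le c,\quad\eta_*\le\eta\le10c .
\end{equation}
Let $i_0$ be the number of eigenvalues of $V$ above $c$, and let
$N^{\eps'}\sqrt{\eta_*}\le s\le N^{-\eps'}$. Then, for fixed $k$ and uniformly
in $V$,
\[
  \Bigl(\gamma_0N^{2/3}\bigl(\lambda_{i_0+j}(V+\sqrt s\,W)-E_+\bigr)\Bigr)_{j\le k}
  \xrightarrow{d}(\mathfrak a_j)_{j\le k}.
\]
Here $E_+=\omega+sg_V(\omega)$ and $\gamma_0=(s^3g_V''(\omega)/2)^{-1/3}$,
where $\omega$ is the unique solution of $1+sg_V'(\omega)=0$ in
$(\lambda_{i_0+1}(V),c/2)$.
\end{theorem}

The number $E_+$ is the edge of the free convolution with a semicircle law,
written in Biane's parametrization \cite{Biane}.

\begin{lemma}\label{lem:endpoint}
With $i_0=(N-n_0)_+$,
\[
  \bigl(N^{2/3}(\lambda_{i_0+j}(H_{n_0})-\cE_{n_0})\bigr)_{j\le k}
  \xrightarrow{d}(\sigma_\tau\mathfrak a_j)_{j\le k}.
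\]
\end{lemma}

\begin{proof}
Let $t_0=n_0/N$, $V=C_{n_0}-E_{t_0}$, $s=s_{n_0}\asymp N^{-1/3+\eps}$ and
$\eta_*=N^{-2/3+\eps}$. We apply Theorem~\ref{thm:LY} conditionally on $V$,
with $c$ small. The statements about $V$ below hold with overwhelming
probability.

\emph{Step 1. Regularity.} By Proposition~\ref{prop:outliers}, $V$ has no
eigenvalue in $[\eta_*/2,2c]$, and it has exactly $i_0$ eigenvalues above this
interval. If $x\le\eta$, then
$\im\sqrt{x+\ii\eta}\gtrsim\sqrt\eta\ge N^{3\eps/2}/(N\eta)$. In this case
\eqref{eq:regular} follows from \eqref{eq:local} and Lemma~\ref{lem:edge}. If
$x>\eta$, the spectrum is at distance at least $x/2$ from $x$. Then
\[
  \frac{|\im g_V(x+\ii\eta)|}\eta\asymp\frac{|\im g_V(x+\ii x)|}x\asymp x^{-1/2},
\]
which is again \eqref{eq:regular}.

\emph{Step 2. The center and the scale.} Let $x\asymp s^2$ be real. Apply
Cauchy's formula to $g_V(z)-\g_{t_0}(E_{t_0}+z)$ on the circle $|z-x|=x/2$.
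We use \eqref{eq:local} where $|\im z|\ge N^{-3}$, and the trivial bound
$O(1/x)$ on the remaining arcs. Together with \eqref{eq:edge}, this gives
\[
  \partial_x^j\bigl(g_V(x)-a_{t_0}+c_{t_0}\sqrt x\bigr)
  \prec x^{-j}\Bigl(s^2+\frac1{Ns^2}\Bigr),\qquad j=0,1,2.
\]
The expression in parentheses on the right is $O(N^{-3\eps}s)$. Hence
$\omega=(1+o(1))c_{t_0}^2s^2/4$ and
$\gamma_0=c_\tau^{2/3}+o(1)=\sigma_\tau^{-1}+o(1)$. Since $E_+$ is the minimum
of $x+sg_V(x)$ over $[c_{t_0}^2s^2/8,c_{t_0}^2s^2]$,
\[
  E_+=sa_{t_0}-\tfrac14c_{t_0}^2s^2+O_\prec\bigl(s^3+(Ns)^{-1}\bigr).
\]
Now $t_0=t-a^2s$, $E_t'=-1/a_t$, $a_t'=a_t^2E_t''$ and $E_t''=(t-2)E_t/t$.
Taylor expansion gives
\begin{align*}
  E_{t_0}+E_+
  &=E+2as-s^2\Bigl(\frac{a^4E_t''}2+\frac{c_t^2}4\Bigr)+o(N^{-2/3})\\
  &=E+2as-s^2\,\frac{a^4E(t-1)^2}{2t^2}+o(N^{-2/3})
  =\cE_{n_0}+o(N^{-2/3}).
\end{align*}
The lemma now follows from Theorem~\ref{thm:LY}.
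\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TW}]
\emph{Step 1. Telescoping.} Sum Proposition~\ref{prop:compare} over the at
most $N^{2/3+\eps}$ values of $n$. The total error is $O_*(N^{-1/6})$. If
$\eps$ is a sufficiently small absolute constant, then
\begin{equation}\label{eq:telescope}
  \E\,\Phi(C_L-E)-\E\,\Phi(H_{n_0}-\cE_{n_0})\longrightarrow0 .
\end{equation}

\emph{Step 2. Removing the smoothing.} Let $n\in\{n_0,L\}$ and $A=H_n-\cE_n$,
and put $\ell_j=N^{2/3}\lambda_{(N-n)_++j}(A)$. With probability tending to
one, the first $(N-n)_+$ eigenvalues of $A$ exceed $2\eta_+$ and all the
others are below $\eta_+/2$. This follows from Weyl's inequality,
Proposition~\ref{prop:outliers} and Lemma~\ref{lem:endpoint}.

An eigenvalue $\lambda$ of $A$ contributes to $X_j(A)$ the amount
\[
  \frac1\pi\int_{x_jN^{-2/3}}^{\eta_+}\frac{\eta_-\,dy}{(y-\lambda)^2+\eta_-^2}
  \in[0,1].
\]
Suppose that $\lambda$ is at distance at least $d=N^{-2/3-\eps}$ from both
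endpoints. Then its contribution differs from the indicator of the interval by
$O(\eta_-\eta_+^3d^{-2}|\lambda-\ii\eta_+|^{-2})$. By \eqref{eq:HS} and
\eqref{eq:frame}, these errors sum to $O(N^{-\eps})$. So, with probability
tending to one,
\[
  \#\{i:\ell_i>x_j+N^{-\eps}\}-o(1)\le X_j(A)
  \le\#\{i:\ell_i>x_j-N^{-\eps}\}+o(1).
\]

\emph{Step 3. Conclusion.} Take $F(X)=\prod_j\varphi(X_j-j+1)$, where
$\varphi$ is smooth and nonincreasing, equals $1$ on $(-\infty,1/3]$, and
vanishes on $[2/3,\infty)$. By Step 2,
\[
  \Pr(\ell_j\le x_j-N^{-\eps}\text{ for all }j\le k)-o(1)\le\E\,\Phi(A)
  \le\Pr(\ell_j\le x_j+N^{-\eps}\text{ for all }j\le k)+o(1)
\]
for both values of $n$. The $x_j$ are arbitrary. Hence \eqref{eq:telescope}
transfers the limit law of Lemma~\ref{lem:endpoint} from $n=n_0$ to $n=L$.
\end{proof}

%-----------------------------------------------------------------------
\section{The critical length}\label{sec:hard}
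%-----------------------------------------------------------------------

For Haar factors the $u_n$ are independent and uniform. We may therefore take
$u_n=x_n/\|x_n\|$, where $x_1,\ldots,x_L$ are the columns of the Gaussian
matrix $X$ of Section~\ref{sec:setup} and $L=N+r$. Let $\Gamma=X^\dagger X$,
and let $J$ be its lower triangular part, including the diagonal. The factor
$2$ in Theorem~\ref{thm:hard} comes from the next lemma. The average over
orderings in its proof is borrowed from the analysis of randomly reordered
relaxation methods in \cite{OZ}.

\begin{lemma}\label{lem:half}
There is a constant $K$ such that $\|J\|\le K$ with probability tending to
one. For fixed $m>|r|$, let $\mathcal V_m$ be the span of the eigenvectors of
the $m$ smallest eigenvalues of $\Gamma$. Then, in probability,
\[
  \sup_{v\in\mathcal V_m,\ \|v\|=1}
  \Bigl|\|J^\dagger v\|^2-\frac12\Bigr|\longrightarrow0 .
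\]
\end{lemma}

\begin{proof}
\emph{Step 1. The norm.} Bisect the index set repeatedly. This writes the
strictly lower triangular part of $\Gamma$ as a sum of $O(\log N)$ layers.
Layer $l$ is a direct sum of off-diagonal blocks of principal submatrices
$\Gamma_{\mathcal I}$, where the $\mathcal I$ are disjoint intervals of length
at most $\lceil2^{-l}L\rceil$. In particular
$\|J\|\lesssim\|\Gamma\|\log N$ always. The usual Gaussian singular value
bound \cite{Vershynin} and a union bound give, with probability tending to one,
\[
  \|\Gamma_{\mathcal I}-I\|\lesssim\sqrt{(|\mathcal I|+\log N)/N}
  \qquad\text{for all intervals }\mathcal I .
\]
On this event $\|\Gamma\|\lesssim1$, $\|\diag\Gamma-I\|\to0$, and the norms of
the layers have a bounded sum.

\emph{Step 2. Concentration.} In law, $\Gamma=U\Lambda U^\dagger$, where
$\Lambda$ is diagonal with increasing entries and $U$ is an independent Haar
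matrix in $SO(L)$ or $SU(L)$. Condition on $\Lambda$, with
$\|\Lambda\|\lesssim1$. Fix a unit vector $b\in\F^L$ supported on the first
$m$ coordinates, and put $v=Ub$ and $f(U)=\|J^\dagger v\|$. Triangular
truncation contracts the Hilbert--Schmidt norm, and $\|J\|\lesssim\log N$. So
$f$ is $O(\log N)$-Lipschitz for that norm. On these groups a $1$-Lipschitz
function has variance $O(1/L)$ \cite[\S4.4]{AGZ}. Hence
$\Var(f\mid\Lambda)\lesssim(\log N)^2/N$.

\emph{Step 3. The mean.} The law of $U$ is invariant under left multiplication
by signed permutation matrices of determinant one. In computing
$\E[f^2\mid\Lambda]$, we may therefore average $JJ^\dagger$ over all orderings
of the indices used to define the triangular part. Write $D=\diag\Gamma$ and
$O=\Gamma-D$. A given index precedes one other index with probability $1/2$,
and two others with probability $1/3$. The average is thus
\begin{equation}\label{eq:average}
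  D^2+\tfrac12(DO+OD)+\tfrac13O^2+\tfrac16\diag(O^2).
\end{equation}
Given $x_i$, the entry $(O^2)_{ii}=\sum_{j\ne i}|x_i^\dagger x_j|^2$ is
$\|x_i\|^2/(\beta N)$ times a $\chi^2$ variable with $\beta(L-1)$ degrees of
freedom. So $\|\diag(O^2)-I\|\to0$ in probability. Also $\|D-I\|\to0$ and
$\|\Gamma v\|\le\theta_m\to0$, which gives $\|Ov+v\|\to0$. The quadratic form
of \eqref{eq:average} at $v$ therefore tends to
$1-1+\frac13+\frac16=\frac12$. It is $O(\|\Lambda\|^2)$, so
$\E[f^2\mid\Lambda]\to\frac12$ in probability. By Step 2, $f^2\to\frac12$ in
probability. Polarization over finitely many vectors $b$ makes this uniform on
$\mathcal V_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Step 1. A variational formula.} We use the classical triangular form of
a Kaczmarz sweep \cite{BE}. For $y\in\F^N$, let
$c_n=x_n^\dagger Q_{n-1}y/\|x_n\|^2$. Then $Q_ny=y-\sum_{i\le n}c_ix_i$, and
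the equations $x_n^\dagger Q_ny=0$ say that $Jc=X^\dagger y$. By Pythagoras'
theorem,
\[
  y^\dagger(I-Q_L^\dagger Q_L)y=\sum_n\|x_n\|^2|c_n|^2
  =(1+o(1))\|J^{-1}X^\dagger y\|^2,
\]
where $o(1)$ tends to zero in probability, uniformly in $y$. Hence
$1-\lambda_j^*=(1+o(1))\vartheta_j$, where $\vartheta_j$ is the $j$-th
smallest nonzero eigenvalue of $J^{-1}\Gamma(J^\dagger)^{-1}$. The kernel of
$\Gamma$ has dimension $r_+$ almost surely, so
\[
  \vartheta_j=\min_{\dim\mathcal V=r_++j}\ \max_{0\ne v\in\mathcal V}\
  \frac{v^\dagger\Gamma v}{\|J^\dagger v\|^2}.
\]

\emph{Step 2. Comparison with $\Gamma$.} Take for $\mathcal V$ the span of the
lowest $r_++j$ eigenvectors of $\Gamma$. Lemma~\ref{lem:half} then gives
$\vartheta_j\le(2+o(1))\theta_j$. For the reverse inequality, fix
$\delta\in(0,1)$ and $m>|r|+j$. Write $v=v'+v''$ with $v'\in\mathcal V_m$ and
$v''\perp\mathcal V_m$. With probability tending to one,
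\[
  \|J^\dagger v\|^2\le(1+\delta)\bigl(\tfrac12+o(1)\bigr)\|v'\|^2
  +2K^2\delta^{-1}\|v''\|^2 .
\]
The form on the right is diagonal in an eigenbasis of $\Gamma$. The min--max
principle therefore gives
\[
  \vartheta_j\ge\min\Bigl\{\frac{2+o(1)}{1+\delta}\,\theta_j,\
  \frac\delta{2K^2}\,\theta_{m-r_++1}\Bigr\}.
\]
Let $N\to\infty$, then $m\to\infty$, and finally $\delta\to0$. Since
$\mathfrak b_m\to\infty$ almost surely, we obtain $\vartheta_j/\theta_j\to2$
in probability. This proves the joint convergence.

For $r=0$, Edelman \cite{Edelman} showed that $\Pr(\mathfrak b_1>x)$ equals
$\eur^{-x/2-\sqrt x}$ when $\beta=1$ and $\eur^{-x}$ when $\beta=2$. Replacing
$x$ by $x/2$ gives the last assertion.
\end{proof}

%-----------------------------------------------------------------------
\end{document}
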